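# The Limits of Index Policies for Federated Learning on Fresh Datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu et al. reduced client selection in Federated Learning (FL) on fresh datasets to minimizing a weighted Age of Information (AoI) under a per-round budget. They proposed an index policy, WICS, with a claimed ratio of $(18N-2)/(M-1)$, where $N$ is the number of clients and the budget pays for $M$ updates at the highest price. We show that this guarantee fails on four clients, and we determine the best guarantee available to any deterministic index of a client's own weight, price and age. For at most $N$ clients, prices in $[1,R]$ and $2\le M<N$, the optimal worst-case ratio for the long-run weighted AoI lies between $\rho/10$ and $6\rho$, where**
$$\rho=\max_{k\ge1}\ \min\{R,(N-M)^k\}^{1/(k+1)}.$$
**The upper bound is attained by an index that divides by a staircase function of the price. If a constant $\delta>0$ is added to every age, the optimal ratio becomes $\Theta(\min\{\rho,\,1+1/(\delta M)\})$. We also prove a corrected guarantee for WICS that does not depend on $N$.**

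***Index Terms*—Federated Learning, Age of Information, Index Policy, Lower Bound, Knapsack Constraint.**

## I. Introduction

In Federated Learning (FL), a server trains a model on data that stay with its clients. When those data go stale, the server may pay clients to replace them. Wu et al. [1] modeled this situation with the Age of Information (AoI). Every client has a price, the server has a budget in every round, and a convergence bound turns client selection into the minimization of a weighted average AoI.

Their algorithm, WICS, has a convenient form. Each client computes one number, its Whittle index [3], from its own weight, price and age. The server sorts these numbers and buys updates in that order. Theorem 3 of [1] states that WICS is within a factor $(18N-2)/(M-1)$ of optimal.

We ask how good an algorithm of this form can be. Two features of the model in [1] put the question outside the usual analysis of AoI scheduling. First, prices differ, so each round is a knapsack problem. Second, a refreshed dataset has age zero, so only the clients that are left out contribute to the cost. A selection can therefore capture nearly all of the available value and still leave out much more than necessary. An index cannot tell whether the excess demand is better removed by omitting a cheap client or an expensive one.

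We determine the resulting loss up to an absolute constant. Throughout, there are at most $N$ clients, prices lie in $[1,R]$, and the budget $B$ satisfies $2\le M=\lfloor B/R\rfloor<N$. Our contributions are as follows.

- **A lower bound.** Every deterministic index of a client's own weight, price and age has ratio at least $\rho/10$. The index may be discontinuous and non-monotone. Here $\rho=\sqrt R$ for $R\le N-M$, and $\rho$ rises through a sequence of plateaus towards $N-M$ as $R$ grows.
- **A matching policy.** We give an explicit index policy with ratio $6\rho$. It has the same communication pattern and sorting cost as WICS.
- **The worst case of WICS.** The ratio of WICS is unbounded on four clients, with a budget and prices from the ranges used in the experiments of [1]. We replace the claimed guarantee by a factor $3M/(M-1)$ and an additive term whose order cannot be improved.
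- **Other age conventions.** We find the optimal order when any constant $\delta\ge0$ is added to the ages. This covers both the model of [1] and the common convention that ages start at one.

Sec. II gives the model, Sec. III the lower bound, and Sec. IV the matching algorithm. Sec. V evaluates WICS. Related work and conclusions follow in Secs. VI and VII. The proofs are in the Appendix.

## II. System Overview and Problem Formulation

### A. Client Selection for Fresh Datasets

Fix an integer $N$ and real numbers $R\ge1$ and $B$ such that
$$M=\lfloor B/R\rfloor\ge2,\qquad n=N-M\ge1.$$
An *instance* consists of at most $N$ numbered clients. Client $i$ has a weight $\phi_i>0$ and a price $p_i\in[1,R]$, and we call $(\phi_i,p_i)$ its *type*. For any vector $v$, write $v(S)=\sum_{i\in S}v_i$. A set $S$ of clients is *feasible* if $p(S)\le B$.

A schedule $\pi$ selects a feasible set $S_t$ in each slot $t\ge1$. As in [1], the ages satisfy $\Delta_i(0)=0$ and
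$$\Delta_i(t)=\begin{cases}0,&i\in S_t,\\ \Delta_i(t-1)+1,&i\notin S_t.\end{cases}$$
The cost of $\pi$ and the optimal cost are
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\phi_i\Delta_i(t),\qquad J^*=\inf_\pi J(\pi).$$
Up to normalization, this is Problem P2 of [1] over an infinite horizon, which is the setting of Theorem 3 there. Our results concern this objective. We make no claim about the training loss itself.

### B. Index Policies

**Definition 1.** An *index policy* consists of a real function $I(\phi,p,\Delta)$ and a packing rule. In slot $t$, the server scans the clients in decreasing order of $I(\phi_i,p_i,\Delta_i(t-1))$, with ties going to the smaller client number. It selects a scanned client if that client fits in the remaining budget.

- Under the *stop rule*, the scan ends at the first client that does not fit.
- Under the *fill rule*, the scan passes over such clients and continues.

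The function $I$ is arbitrary, and it may be designed for the given $N$, $B$, $R$ and the offset $\delta$ below. It does not use time, randomness or the parameters of other clients.

WICS combines the stop rule with the index $B\phi(\Delta+1)(\Delta+2)/(2p)$. Its pseudocode in [1] tests the budget with a strict inequality. Theorems 1, 4 and 5 below hold with either the strict or the weak test.

Let $\Phi=\sum_i\phi_i$. For $\delta\ge0$, the *ratio* $r_\delta(\pi)$ of a policy is the least $r\ge1$ such that
$$J(\pi)+\delta\Phi\le r\,(J^*+\delta\Phi)\quad\text{on every instance},\tag{1}$$
and it is infinite if there is no such $r$. The case $\delta=0$ is the problem of [1]. The case $\delta=1$ starts ages at one. In general, $\delta$ retains the fresh-data term $G_i^2$ in the convergence bound of [1] when $G_i^2=\delta\sigma_i^2$. We read $1/(\delta M)$ as $\infty$ when $\delta=0$.

## III. Lower Bound Analysis

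With $k$ ranging over the integers, define
$$\rho=\max_{k\ge1}\min\{R,n^k\}^{1/(k+1)},\qquad \Gamma_\delta=\min\Big\{\rho,\ 1+\frac1{\delta M}\Big\}.\tag{2}$$

**Theorem 1 (Lower Bound).** *For every $\delta\ge0$, every index policy $\pi$, under either packing rule, satisfies $r_\delta(\pi)\ge\Gamma_\delta/10$. In particular, $r_0(\pi)\ge\rho/10$.*

The proof plays two requirements against each other. Suppose that a policy has ratio $r$.

1. If omitting any one client meets the budget, the policy should omit a light client, whatever its price. So a weight advantage of $2r$ must outrank any difference in price.
2. If omitting one expensive client saves $m$ cheap ones, the policy should omit the expensive client unless it is much heavier. So a price advantage of $m$ must outrank a weight advantage of $m/(2r)$.

In a single instance, $m$ is at most of order $n$. However, the same index serves all instances, so the second requirement can be chained along the prices $1,m,\dots,m^k$. The first requirement then forces $(m/2r)^k<2r$.

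Table I shows the resulting function. In general, $\rho=\max\{n^{k/(k+1)},R^{1/(k+2)}\}$ for $n^k\le R\le n^{k+1}$.

**TABLE I. The value of $\rho$ as the price spread grows**

| $R$ | $[1,n]$ | $[n,n^{3/2}]$ | $[n^{3/2},n^2]$ | $[n^2,n^{8/3}]$ | $[n^{8/3},n^3]$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho$ | $R^{1/2}$ | $n^{1/2}$ | $R^{1/3}$ | $n^{2/3}$ | $R^{1/4}$ | $\to n$ |

For $N=2M$, the ratio claimed in [1] is at most 70, whereas our lower bound tends to $M/10$ as $R$ grows. Thus no change of index within Definition 1 can restore that claim.

**Remark 1.** Tuning an exponent on the price does not reach the optimal order. For $R=n^{3/2}$ we have $\rho=n^{1/2}$, but every index $\phi f(\Delta)/p^\alpha$ with $f(0)>0$ has $r_0=\Omega(n^{3/5})$. This is proved at the end of Appendix A.

## IV. Problem Reduction and Algorithm Design

### A. Reduction to a Single Slot

Given nonnegative values $v_i$, call a feasible set $S$ *$\gamma$-certified* if
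$$v(S'\setminus S)\le\gamma\,v(S\setminus S')\quad\text{for every feasible }S'.\tag{3}$$
This notion is due to Makarychev and Makarychev [9], and the form (3) appears in [10]. It suits our objective because it gives no credit for clients that both sets select.

**Theorem 2 (Reduction).** *Let $\gamma=1$ or $\gamma\ge2$. Suppose that in every slot $t$, a schedule $\pi$ selects a $\gamma$-certified set for the values*
$$v_i(t)=\phi_i\,(\Delta_i(t-1)+1)\,(\Delta_i(t-1)+2\gamma).\tag{4}$$
*Then $J(\pi)\le3\gamma J^*$.*

For $\gamma=1$, the values (4) are the numerators of the Whittle index. Solving each slot's knapsack problem exactly for these values therefore gives ratio 3. This locates the loss in Theorem 1 in the sorting step. For larger $\gamma$, the shift by $2\gamma$ in (4) is what keeps our bound linear in $\gamma$.

### B. The Staircase Algorithm

Define the *effective price*
$$h(p)=\max_{k\ge0}\frac{\min\{p,n^k\}}{\rho^k},\qquad 1\le p\le R.\tag{5}$$
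This function alternates between constant pieces and pieces proportional to $p$.

**Algorithm 1: Staircase Index Selection in slot $t$**

1. Each client $i$ reports $\phi_i(\Delta_i(t-1)+1)(\Delta_i(t-1)+4\rho)/h(p_i)$.
2. The server sorts the reports in decreasing order and sets $S_t=\emptyset$.
3. For every client $i$ in this order, it adds $i$ to $S_t$ if $p(S_t)+p_i\le B$.

**Theorem 3 (Matching Upper Bound).** *Algorithm 1 satisfies $J\le6\rho J^*$ on every instance. Also, the fill rule with the index $\phi(\Delta+1)(\Delta+2n)$, which ignores the price, satisfies $J\le3nJ^*$.*

Since $\rho\to n$ as $R\to\infty$, ignoring prices in the index is optimal up to a constant factor once the price spread is large enough.

Combining Theorems 1 and 3 with Theorem 4(a) below gives our main result.

**Corollary 1 (Optimal Ratio).** *For all $N,B,R$ with $2\le M<N$ and all $\delta\ge0$,*
$$\frac{\Gamma_\delta}{10}\ \le\ \inf_{\text{index policies }\pi}r_\delta(\pi)\ \le\ 6\,\Gamma_\delta .$$

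## V. Performance Evaluation of WICS

### A. Worst-Case Guarantee

**Theorem 4 (Ratio of WICS).**

*(a) On every instance,*
$$J(\mathrm{WICS})\le\frac{3M}{M-1}J^*+\frac{3}{M-1}\Phi.\tag{6}$$
*Hence $r_\delta(\mathrm{WICS})\le6(1+1/(\delta M))$ and $r_1(\mathrm{WICS})\le3M/(M-1)$.*

*(b) If $R\ge4$ and $n\ge2$, then $r_\delta(\mathrm{WICS})\ge1+1/(50\delta M)$. In particular, $r_0(\mathrm{WICS})=\infty$.*

So if ages start at one, the dependence on $N$ in the bound of [1] can be removed. If ages start at zero, as they do in [1], an additive term of order $\Phi/M$ is necessary.

**Example.** Let $B=40$, let $L\ge2$ be an even integer, and take four clients of types
$$(1,15),\quad(1,15),\quad(2/L^2,15),\quad(1/12,5).$$
Here $N=4$ and $M=2$, so the ratio claimed in [1] is 70. Appendix D shows that $J(\mathrm{WICS})\ge1/48$ and $J^*<2/L$. For $L=10^4$ the ratio exceeds 104, and it grows without bound in $L$.

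### B. Effect of the Stop Rule

In the example, the cheap client always fits, but it often waits behind a client that does not. No monotone index avoids this, even when the prices are nearly equal.

**Theorem 5 (Stop Rule).** *Let $R>1$, $n\ge2$, and $B=MR+b$ with $1<b<\min\{R,2\}$. Every index policy that uses the stop rule and whose index is nondecreasing in the age has $r_0=\infty$.*

With exactly equal prices and the weak budget test, WICS solves each slot exactly, so its ratio is at most 3 by Theorem 2. For suitable budgets, an arbitrarily small price difference thus changes the ratio from at most 3 to infinity.

## VI. Related Work

**Client Selection for FL:** The model and WICS come from [1], which has a journal version [2]. Our references to specific claims are to [1]. Other age-based selection rules include that of Yang et al. [13] and the Lagrangian index of Ma et al. [14]. Mukherjee et al. [15] use a Lagrange index for sources with different update lengths. Such Lagrangian indices use a multiplier computed from the whole instance, so Definition 1 does not cover them.

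**Age of Information:** With equal prices, our problem is a case of maintenance or broadcast scheduling. Constant-factor algorithms are known for it [4], [5], as is an approximation scheme for a bounded number of channels [6]. Kadota et al. [7] proved guarantees for Whittle's policy and other policies on one channel. Our Lemma 3 is a version of the frequency bound used in this literature.

The closest predecessor of Theorem 2 is due to Talak et al. [8]. They obtain a factor 4 under general constraints and unreliable channels by exactly maximizing quadratic age weights, with ages starting at one. We borrow their quadratic weights and their comparison with a fixed distribution over feasible sets. Our theorem needs reliable updates, but it allows inexact selections and ages starting at zero.

**Greedy Algorithms:** Borodin et al. [11] developed lower bounds for algorithms that process items in a priority order. Lehmann et al. [12] showed the benefit of dividing a bid by the square root of its size in combinatorial auctions. Angelidakis et al. [10] proved that greedy selection is certified for independent sets in bounded-degree graphs. We know of no earlier occurrence of the ratio (2) or the effective price (5), and of no earlier tight bound for index policies in budgeted AoI scheduling.

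## VII. Conclusion

For $M\ge2$, we have determined up to an absolute constant the best ratio of a deterministic local index for the client selection problem of [1]. A staircase index attains it, whereas WICS needs an additive term. The exact constant remains open, as does the power of indices that use a clock or randomness.

## Appendix

### A. Proof of Theorem 1

Write $I_0(\phi,p)=I(\phi,p,0)$. The first lemma gives two kinds of instances on which the age-zero indices alone force a high cost.

**Lemma 1.** *The following hold for every index policy.*

*(a) Suppose that the total price lies in $(B,B+1)$. Clients 1 and 2 have type $(\phi,p)$. All other clients have weight $W$, and at least two of them have price $q$. If $I_0(W,q)\le I_0(\phi,p)$, then $J\ge W$ and $J^*\le\phi$.*

*(b) Suppose that the total price is $B+mp-\frac12$ for an integer $m\ge1$. The $2m$ highest-numbered clients have type $(\phi,p)$, and two other clients have type $(\psi,mp)$. If every client has age-zero index at least $I_0(\phi,p)$, then $J\ge m\phi$ and $J^*\le\psi$.*

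*Proof.* (a) All prices are at least 1, so in each slot exactly the last client in the order is rejected. Hence at most one client has positive age at the start of a slot. In particular, some client of type $(W,q)$ other than 1 and 2 has age zero.

If clients 1 and 2 have age zero, both precede that client and are selected. By induction they are always selected, so every slot costs at least $W$. Omitting clients 1 and 2 alternately is feasible and costs $\phi$ per slot.

(b) Call the $2m$ highest-numbered clients *small*. We claim that at the start of every slot, all other clients and at least $m$ small clients have age zero. This holds initially.

When it holds, each client that is not small precedes at least $m$ small clients. So the last $m$ clients in the order are small. The clients before them have total price $B-\frac12$ and are all selected, and none of the last $m$ fits. This proves the claim and shows that every slot costs at least $m\phi$.

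Omitting the two clients of type $(\psi,mp)$ alternately is feasible and costs $\psi$ per slot. ∎

Let $R'=\min\{R,(B-1)/4\}$. Since $B\ge2R$, we have $R'\ge R/2-1/4$.

**Lemma 2.** *Let $R\ge5$, and let $m\ge1$ be an integer with $2m+4\le n$. Suppose that an index policy has finite ratio $r=r_\delta$. If $\delta>0$, assume also that $r\delta M<1/9$ and $2r\le m$. Then, for every $\phi>0$:*

*(a) $I_0(W,q)>I_0(\phi,p)$ whenever $W\ge2r\phi$ and $p,q\in[1,R']$.*

*(b) $I_0(\phi,p)>I_0(m\phi/(2r),\,mp)$ whenever $p\ge1$ and $mp\le R'$.*

*Proof.* We use padding clients to set the total price. Since $R'\ge2$, any $Q\in[1,B-1]$ can be split into $\lceil Q/R'\rceil$ equal prices in $[1,R']$. The number of pieces is at most $\max\{M+1,4\}\le M+2$.

(a) Suppose that the inequality fails. Take two clients of type $(\phi,p)$, numbered first, and two of type $(W,q)$. Add padding clients of weight $W$ and total price
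$$Q=B+\tfrac12-2p-2q\in[1,B-1].$$
There are at most $M+6\le N$ clients, and $\Phi\le(M+6)W\le4MW$. Lemma 1(a) and (1) give
$$W\le r\phi+4r\delta MW\le\tfrac12W+\tfrac49W,$$
which is a contradiction.

(b) Put $\psi=m\phi/(2r)$ and suppose that $I_0(\psi,mp)\ge I_0(\phi,p)$. Take $2m$ clients of type $(\phi,p)$, numbered last, and two of type $(\psi,mp)$. Add padding clients of weight $2r\phi$ and total price
$$Q=B-\tfrac12-3mp\in[1,B-1].$$
There are at most $2m+M+4\le N$ clients, with total price $B+mp-\frac12$. By part (a), the padding clients have age-zero index above $I_0(\phi,p)$. So Lemma 1(b) applies.

If $\delta>0$, then $2r\le m$, and so
$$\Phi\le2m\phi+2\psi+(M+2)\,2r\phi\le(M+5)m\phi\le4Mm\phi.$$
Thus $r\delta\Phi\le\frac49m\phi$, and this is also true when $\delta=0$. Now (1) gives
$$m\phi\le r\psi+r\delta\Phi\le\tfrac12m\phi+\tfrac49m\phi,$$
which is a contradiction. ∎

*Proof of Theorem 1.* Suppose that $r=r_\delta<\Gamma_\delta/10$. Since $r\ge1$, we get $\rho>10$ and $r\delta M<1/9$.

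Let $k$ attain the maximum in (2), and set $u=\min\{R^{1/k},n\}$. Then $\rho=u^{k/(k+1)}$, so $R\ge u>10$. Put $m=\lfloor u/2\rfloor-2$. We have
$$2m+4\le n,\qquad m\ge\frac u2-3\ge\frac u5,\qquad m^k\le\Big(\frac u2\Big)^k-2\le R'.$$
It follows that
$$m\ge m^{k/(k+1)}\ge\rho/5>2r.\tag{7}$$
All hypotheses of Lemma 2 therefore hold.

For $0\le j\le k$, set $a_j=I_0\big((m/2r)^j,\,m^j\big)$. Lemma 2(b) gives $a_0>a_1>\dots>a_k$. By (7), we have $(m/2r)^k>2r$, so Lemma 2(a) gives $a_k>a_0$. This contradiction proves the theorem. ∎

*Proof of Remark 1.* Let $\delta=0$, $n\ge6$ and $m=\lfloor n/2\rfloor-2$, and assume that $r$ is finite. Lemma 2(a) with $p=1$, $q=R'$ and $W=2r\phi$ gives $2r>(R')^\alpha$. Lemma 2(b) with $p=1$ gives $2r>m^{1-\alpha}$. The first bound is $\Omega(n^{3/5})$ if $\alpha\ge2/5$, and the second is $\Omega(n^{3/5})$ otherwise. ∎

### B. Proof of Theorem 2

For $x\in[0,1]$, define
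$$g(x)=\sup_{\ell\in\{0,1,2,\dots\}}\Big[\ell-\frac{x\,\ell(\ell+1)}2\Big].\tag{8}$$
This is finite exactly when $x>0$.

For a horizon $T$, we split the sequence $\Delta_i(0),\dots,\Delta_i(T)$ into maximal *runs* of the form $0,1,\dots,d$. Their lengths sum to $T+1$.

**Lemma 3.** *For every schedule $\pi'$ of finite cost, there is a random feasible set $S'$ whose marginals $x_i=\Pr[i\in S']$ are positive and satisfy $\sum_i\phi_ig(x_i)\le J(\pi')$.*

*Proof.* A run of length $L$ has sum $L(L-1)/2$. This is at least $\ell L-\ell(\ell+1)/2$ for every integer $\ell$, because $(L-\ell)(L-\ell-1)\ge0$. If client $i$ is selected $c_i$ times by slot $T$, it has $c_i+1$ runs. Hence
$$\sum_{t=1}^T\Delta_i(t)\ge\ell(T+1)-(c_i+1)\frac{\ell(\ell+1)}2.$$
Choose a sequence of horizons along which the empirical distribution of the selected sets converges, and let $S'$ have the limiting distribution. Then
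$$J(\pi')\ge\sum_i\phi_i\Big[\ell_i-\frac{x_i\ell_i(\ell_i+1)}2\Big]$$
for all nonnegative integers $\ell_i$. Taking suprema gives the inequality. Each $x_i$ is positive because $J(\pi')$ is finite. ∎

**Lemma 4.** *Let $\gamma=1$ or $\gamma\ge2$, and let $x_i\in(0,1]$ for all $i$. Suppose that, with the values (4), a schedule $\pi$ satisfies*
$$\sum_{i\notin S_t}x_iv_i(t)\le\gamma\sum_{i\in S_t}(1-x_i)v_i(t)\tag{9}$$
*in every slot. Then $J(\pi)\le3\gamma\sum_i\phi_ig(x_i)$.*

*Proof.* For a run $0,\dots,d$, define
$$\begin{aligned}F(d,x)&=x\sum_{j=0}^{d-1}(j+1)(j+2\gamma)-\gamma(1-x)(d+1)(d+2\gamma)\\&=(d+1)\Big[\frac{x\,d(d+3\gamma-1)}3-\gamma(1-x)(d+2\gamma)\Big].\end{aligned}$$
Each age $j<d$ in the run is followed by a rejection. The age $d$ is followed by a selection, except in the client's last run. Including the selection term for that last run only adds a nonpositive quantity. So summing (9) over $t\le T$ gives
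$$\sum_i\phi_i\sum_{\text{runs of }i}F(d,x_i)\le0.\tag{10}$$

We claim that for every integer $d\ge0$,
$$\frac{F(d,x)}{d+1}-\gamma d+6\gamma^2g(x)\ge0.\tag{11}$$
Let $z=(d+\gamma)/(3\gamma)$, and let $f$ be its fractional part. Average the terms $\ell=\lfloor z\rfloor$ and $\ell=\lfloor z\rfloor+1$ of (8) with weights $1-f$ and $f$. This gives
$$g(x)\ge z-\frac x2\big[z(z+1)+f(1-f)\big].$$
After substituting this bound, the terms without $x$ cancel, and the left side of (11) is at least
$$\frac x3\big[d(\gamma-1)+2\gamma^2-9\gamma^2f(1-f)\big].$$
The bracket is nonnegative in each of the following cases.

- If $\gamma=1$, then $f\in\{0,\frac13,\frac23\}$, so $9f(1-f)\le2$.
- If $d<2\gamma$, then $f=z$ and $9\gamma^2f(1-f)=(d+\gamma)(2\gamma-d)$. The bracket equals $d^2-d\ge0$.
- If $d\ge2\gamma$ and $\gamma\ge2$, then $d(\gamma-1)\ge\gamma^2$, while $9\gamma^2f(1-f)\le\frac94\gamma^2$.

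This proves (11). Multiplying it by $(d+1)/(2\gamma)$ bounds the sum of the ages in a run:
$$\frac{d(d+1)}2\le3\gamma(d+1)g(x)+\frac{F(d,x)}{2\gamma}.$$
Sum over all runs with weights $\phi_i$ and apply (10). The total cost up to slot $T$ is at most $3\gamma(T+1)\sum_i\phi_ig(x_i)$. ∎

*Proof of Theorem 2.* Take any schedule $\pi'$ of finite cost, and let $S'$ be the random set from Lemma 3. The expectation of (3) over $S'$ is exactly (9). Lemmas 3 and 4 give $J(\pi)\le3\gamma J(\pi')$. Now take the infimum over $\pi'$. ∎

### C. Proof of Theorem 3

The function $h$ has three properties on $[1,R]$.

- **(H1)** $1\le h(p)\le\rho$. The term $k=0$ in (5) equals 1, and (2) bounds every other term by $\rho$.
- **(H2)** $h(p)/p$ is nonincreasing, because this holds for each term in (5).
- **(H3)** $h(p)\le\rho\,h(P)\max\{p/P,\,1/n\}$ for all $p$ and $P$.

For (H3), note that $\min\{P,n^{k+1}\}\ge\min\{P/p,n\}\cdot\min\{p,n^k\}$. Divide by $\rho^{k+1}$ and maximize over $k$.

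Algorithm 1 sorts by $v_i/h(p_i)$, where $v_i$ is the value (4) with $\gamma=2\rho\ge2$. By Theorem 2, it suffices to show that its output $S$ is $2\rho$-certified.

Fix a feasible set $S'$ and write $h_i=h(p_i)$. For $\theta>0$, the set $U=\{i:v_i/h_i>\theta\}$ is a prefix of the order. Put
$$A=(S'\setminus S)\cap U,\qquad C=(S\setminus S')\cap U.$$
We will show that
$$\sum_{i\in A}h_i\le2\rho H,\qquad\text{where }H=\sum_{i\in C}h_i.\tag{12}$$
Integrating (12) over $\theta>0$ gives $v(S'\setminus S)\le2\rho\,v(S\setminus S')$, as required.

Assume that $A\ne\emptyset$, and let $j$ be a cheapest client in $A$. It did not fit when it was scanned, so
$$p(S\cap U)+p_j>B\ge p(S'\cap U).$$
Hence $p(A\setminus\{j\})<p(C)$, and in particular $C\neq\emptyset$. Also $|A|\le n$, because the first $M$ scanned clients always fit.

Let $P$ be the largest price in $C$. By (H1) and (H2),
$$H\ge h(P)\ge1,\qquad H\ge h(P)\,p(C)/P.$$
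By (H3), the clients of $A\setminus\{j\}$ with price at least $P/n$ contribute at most $\rho\,h(P)\,p(C)/P\le\rho H$ to the left side of (12). For the remaining clients of $A$, there are two cases.

- If $p_j\ge P/n$, only $j$ remains. It contributes at most $\rho\le\rho H$.
- If $p_j<P/n$, every remaining client has price below $P/n$. There are at most $n$ of them, and each contributes at most $\rho\,h(P)/n$ by (H3). Their total is at most $\rho H$.

This proves (12), and so $J\le6\rho J^*$.

For the index that ignores prices, repeat the argument with $h\equiv1$ and $\gamma=n$. Whenever $A\ne\emptyset$, we have $|A|\le n\le n|C|$. So the output is $n$-certified, and Theorem 2 gives $J\le3nJ^*$. ∎

### D. Proof of Theorem 4

(a) WICS sorts by $v_i/p_i$, where $v_i$ is the value (4) with $\gamma=1$. Let $S$ be its selection in some slot, and put $\kappa=M/(M-1)$. We first show that $v(S')\le\kappa\,v(S)$ for every feasible $S'$.

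This is clear if all clients are selected. Otherwise, let $\theta=v_j/p_j$ for the first rejected client $j$. Then $p(S)\ge B-R\ge(M-1)R$, and so $v(S)\ge\theta(M-1)R$. The set $S$ maximizes $v(\cdot)-\theta p(\cdot)$ over all sets of clients. Therefore
$$v(S')\le v(S)+\theta\,(B-p(S))\le v(S)+\theta R\le\kappa\,v(S).$$

Take any schedule $\pi'$ of finite cost, and average over the set $S'$ from Lemma 3. We get $\sum_i(x_i/\kappa)v_i\le v(S)$. This is (9) with $\gamma=1$ and marginals $x_i/\kappa$. By Lemma 4,
$$J(\mathrm{WICS})\le3\sum_i\phi_i\,g(x_i/\kappa).$$

For $\ell\ge1$ and $x\in[\frac1{\ell+1},\frac1\ell]$, the supremum in (8) is attained at $\ell$. On that interval,
$$x\,(g(x)+1)=(\ell+1)\big(x-\ell x^2/2\big),$$
which is nondecreasing. So $x(g(x)+1)$ is nondecreasing on $(0,1]$, and
$$g(x/\kappa)\le\kappa\,g(x)+\kappa-1.$$
Hence $J(\mathrm{WICS})\le3\kappa J(\pi')+3(\kappa-1)\Phi$. Taking the infimum over $\pi'$ gives (6).

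The two ratio bounds follow from $3\kappa\le6$, $\ 3/(M-1)\le6/M$, and $1+3/(M-1)\le3\kappa$.

(b) Choose a price $P\in[3,R]$ with
$$(M+\tfrac13)P<B<(M+1)P.$$
For $R\ge4$, the choice $P=\min\{R,\,B/(M+\frac12)\}$ works. The example in Sec. V uses $P=15$. For an even integer $L\ge2$, take

- $M$ *heavy* clients of type $(1,P)$,
- one *light* client of type $(2/L^2,P)$, and
- one *cheap* client of type $(1/12,P/3)$.

The cheap client fits together with any $M$ of the others, and the $M+1$ others do not fit together. So the scan always stops at the last client of price $P$.

Scale the indices so that a heavy client of age zero has index 1. The cheap client then has index $1/4$ at age zero. The light client has index $a(a+1)/L^2$ at age $a-1$.

For $a<L$, this index is below 1, so the light client is rejected and all heavy clients are selected. For $a=L$, it exceeds 1 while all heavy clients have age zero, so the light client is selected. Thus $a$ cycles through $1,\dots,L$.

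In at least half of the slots $t$ we have $a\ge L/2$, and then every client of price $P$ has index above $1/4$. If the cheap client starts such a slot at age zero, it comes last and is rejected. Its ages therefore satisfy $\Delta(t-1)+\Delta(t)\ge1$ in each such slot. Its average age is at least $1/4$, so $J(\mathrm{WICS})\ge1/48$.

Now consider the schedule that always selects the cheap client and replaces one heavy client by the light client once every $L$ slots. It shows that
$$J^*\le\frac1L+\frac2{L^2}\cdot\frac{L-1}2<\frac2L.$$
As $L\to\infty$, we have $J^*\to0$ and $\Phi\to M+\frac1{12}$. Hence $r_0=\infty$, and for $\delta>0$,
$$r_\delta\ge1+\frac1{\delta(48M+4)}\ge1+\frac1{50\delta M}.\qquad∎$$

### E. Proof of Theorem 5

Suppose that $r=r_0$ is finite, and let $\theta=I_0(1,1)$.

Two clients of type $(1,1)$ and $M$ clients of type $(W,R)$ have total price $MR+2\in(B,B+1)$. So Lemma 1(a) shows that $I_0(W,R)>\theta$ for every $W>r$. By monotonicity, such a client has index above $\theta$ at every age.

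For $W>r$ and $0<\varepsilon<1$, let $X(W,\varepsilon)$ be the instance with $M$ heavy clients of type $(W,R)$, one light client of type $(\varepsilon,R)$, and one cheap client of type $(1,1)$. The scan always stops at the last client of price $R$. The comparison schedule of Appendix D, with $L=\lceil\sqrt{2W/\varepsilon}\,\rceil$, gives
$$J^*\le\frac WL+\frac{\varepsilon(L-1)}2\le\sqrt{2W\varepsilon}.\tag{13}$$

Let $\tau$ be the least age with $I(\varepsilon,R,\tau)>\theta$, or $\infty$ if there is none. It does not depend on $W$.

The light client is selected only when it precedes a heavy client, which requires age at least $\tau$. So its average age is at least $\tau/2$. Applying (1) and (13) to $X(2r,\varepsilon)$ gives $\varepsilon\tau/2\le r\sqrt{4r\varepsilon}$. That is,
$$\tau\le4r^{3/2}/\sqrt\varepsilon.$$

Now take $W=128r^5$ and consider $X(W,\varepsilon)$. Every selection of the light client excludes a heavy client and costs at least $W$. By (1) and (13), these selections have upper density at most $r\sqrt{2\varepsilon/W}$. The slots that start with the light client younger than $\tau$ therefore have upper density at most
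$$\tau\,r\sqrt{2\varepsilon/W}\le4r^{5/2}\sqrt{2/W}=\tfrac12.$$

In every other slot, all clients of price $R$ have index above $\theta$. As in Appendix D, the cheap client then has average age at least $1/4$. So $1/4\le r\sqrt{2W\varepsilon}$, which fails for small $\varepsilon$. ∎
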